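# A short proof that freight allocation with lane cost balancing is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Qin and Xu (2012) showed that it is strongly NP-hard to find any feasible solution to the freight allocation problem with the lane cost balancing constraint. We give a short, self-contained proof by reduction from Independent Set. The carriers are the vertices of a graph, the lanes are its edges, and nothing else is added. The feasible solutions are then exactly the independent sets of the prescribed size. The proof works for every fixed positive rational balancing factor and uses only two distinct prices.

## 1. Introduction

This note concerns a planning problem that Lim et al. (2012) encountered at the buying office of a large retailer. The office, called the shipper, contracts a set of carriers each year and divides the freight on every shipping lane among them. A contracted carrier must receive a certain total volume, known as its minimum quantity commitment (MQC). To spread its risk, the shipper caps the share of a lane that may go to one carrier or to one alliance of carriers.

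Because different buyers pay for different lanes, the allocation must also be fair. The *lane cost balancing constraint* keeps the cost of each lane within a given percentage of what the cheapest contracted carrier would charge for the whole lane. The resulting problem is called the freight allocation problem with the lane cost balancing constraint (FAPLCB). The main theorem of Lim et al. (2012, Theorem 1) states that finding a feasible solution to it is strongly NP-hard.

We prove this theorem from one observation. If each MQC equals the most that a carrier is allowed to carry, then the choice of carriers determines the whole allocation. With suitable prices, the balancing constraint on a lane then says only that two particular carriers cannot both be chosen. The proof has no auxiliary carriers or lanes, and a single chain of equivalences covers both directions of the reduction. The only outside result it uses is the NP-completeness of Independent Set.

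Section 2 reviews earlier work and credits the ideas we borrow. Section 3 gives the model and the complexity results, and Section 4 concludes. The main theorem is proved in Appendix A.

## 2. Related works

Lim et al. (2006) studied the transportation problem with MQC and showed that minimizing its cost is strongly NP-hard, although a feasible solution is easy to find. Lim et al. (2012) added the quantity limits and the balancing constraint. The model below, and the hardness of both problems we consider, are due to them. Their proof of the main theorem appears in an online supplement that we were unable to consult, and we know of no later proof. We therefore cannot offer a line-by-line comparison or rule out some overlap with their construction.

Our encoding of graphs is standard. Describing independent sets by one inequality per edge is the classical formulation of vertex packing (see Nemhauser and Trotter, 1975). Chekuri and Khanna (2004) used related encodings of graphs to prove hardness results for multidimensional packing.

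The closest problem outside freight procurement is min–max item selection, in which a given number of items must be chosen so that their total cost is small in every scenario. Kasperski et al. (2013) showed that it has no constant-factor approximation unless P = NP. Doerr (2013) obtained an integrality gap for it using scenarios that charge the members of a given subset. Once the allocation has been forced, our instances are selection problems of this kind, with lanes as scenarios. We use none of these results in the proof.

## 3. Problem description and formulation

Let $I$ be the set of carriers and $J$ the set of lanes, and let $\mathcal A$ be a partition of $I$ into alliances. Lane $j$ has demand $d_j>0$. Carrier $i$ has MQC $b_i$ and charges $p_{ij}$ per unit on lane $j$. On that lane, one carrier may receive at most $u_j=q_j^c d_j$ units and one alliance at most $a_j=q_j^a d_j$ units, where $q_j^c,q_j^a\in(0,1]$ are given shares. The balancing factor $\alpha\ge 0$ is a percentage, and we write $\varepsilon=\alpha/100$.

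The variable $y_i$ indicates whether carrier $i$ is selected, and $x_{ij}$ is its volume on lane $j$. With $M$ a sufficiently large number, the model of Lim et al. (2012) is

$$\min\ \sum_{j\in J}\sum_{i\in I}p_{ij}x_{ij} \tag{1}$$

subject to

$$\sum_{i\in I}x_{ij}=d_j,\qquad \forall j\in J, \tag{2}$$

$$b_iy_i\le \sum_{j\in J}x_{ij},\qquad \forall i\in I, \tag{3}$$

$$x_{ij}\le u_jy_i,\qquad \forall i\in I,\ j\in J, \tag{4}$$

$$\sum_{i\in A}x_{ij}\le a_j,\qquad \forall A\in\mathcal A,\ j\in J, \tag{5}$$

$$\sum_{i\in I}p_{ij}x_{ij}\le(1+\varepsilon)\,p_{hj}d_j+(1-y_h)M,\qquad \forall h\in I,\ j\in J, \tag{6}$$

$$y_i\in\{0,1\},\quad x_{ij}\ge0,\qquad \forall i\in I,\ j\in J. \tag{7}$$

Here (2) covers the demand, (3) enforces the MQC, (4) and (5) are the quantity limits, and (6) is the balancing constraint. The term in $M$ only switches (6) off for unselected carriers. Thus, if $S=\{i\in I:y_i=1\}$ is the set of selected carriers, (6) says

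$$\sum_{i\in I}p_{ij}x_{ij}\le(1+\varepsilon)\,d_j\min_{h\in S}p_{hj},\qquad\forall j\in J. \tag{6'}$$

All data are rational. The problem is *strongly* NP-hard if it is NP-hard on instances whose numerators and denominators are bounded by a polynomial in $|I|+|J|$.

**Theorem 1.** *It is strongly NP-hard to decide whether an FAPLCB instance has a feasible solution, and hence to find one. This holds for every fixed rational $\alpha>0$, even if all carriers have the same MQC, all lanes have the same demand and carrier limit, $q_j^a=1$ on every lane, and only two distinct prices occur.*

**Proof.** The reduction is given in Appendix A. $\square$

In Lim et al. (2012), $\alpha$ is part of the input, so any one value of $\alpha$ in Theorem 1 gives their theorem in full.

They also consider the $\alpha$-FAPLCB, which asks for the least balancing factor $\alpha^-$ for which (2)–(7) can be satisfied. Its hardness, their Theorem 3, follows at once.

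**Theorem 2.** *Computing $\alpha^-$ is strongly NP-hard.*

**Proof.** Increasing $\alpha$ only relaxes (6′). An instance is therefore feasible with factor $\alpha$ if and only if $\alpha^-$ exists and $\alpha^-\le\alpha$. Now apply Theorem 1. $\square$

## 4. Conclusions

We have shown that the constraints of the FAPLCB contain Independent Set as a direct special case. The MQC and the carrier limit fix the allocation, the demand fixes the number of selected carriers, and each balancing constraint forbids one pair of carriers. The alliance limits play no part. In our instances the carrier share $q_j^c$ depends on the input, as the model allows. The construction does not address the variants in which that share is a fixed constant or $\alpha$ is fixed at zero.

## Appendix A. Proof of Theorem 1

We reduce from Independent Set: given a simple graph $G=(V,E)$ and an integer $k$, decide whether $G$ has $k$ pairwise non-adjacent vertices. This problem is NP-complete (Karp, 1972; Garey and Johnson, 1979, problem GT20). We may assume that $E\neq\emptyset$ and $3\le k\le|V|$, since the other cases are decidable in polynomial time.

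Fix a rational $\varepsilon=\alpha/100>0$. Let $I=V$ and $J=E$, so that each lane is a set of two carriers, and let each carrier form its own alliance. Set

$$
d_j=a_j=k,\qquad u_j=1,\qquad b_i=|E|,\qquad
p_{ij}=\begin{cases}1+k\varepsilon & \text{if } i\in j,\\ 1 & \text{otherwise.}\end{cases}
$$

The shares are thus $q_j^c=1/k$ and $q_j^a=1$. Consider any $(x,y)$ satisfying (7), and let $S=\{i:y_i=1\}$.

By (4), an unselected carrier carries nothing, and a selected carrier carries at most one unit on each of the $|E|$ lanes. By (3), a selected carrier must carry at least $|E|$ units in total. Hence (3) and (4) hold if and only if

$$x_{ij}=y_i\qquad\text{for all } i\in I,\ j\in J.$$

Given this, (5) is automatic, and (2) says that $|S|=k$. Since $k\ge3$, every edge $j$ then misses some member of $S$, so $\min_{h\in S}p_{hj}=1$. Constraint (6′) for lane $j$ therefore reads

$$k+k\varepsilon\,|S\cap j|\le(1+\varepsilon)k,\qquad\text{that is,}\qquad |S\cap j|\le1 .$$

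Thus $(x,y)$ is feasible if and only if $x_{ij}=y_i$ for all $i,j$ and $S$ is an independent set of size $k$.

The instance can be built in polynomial time, and all its numerators and denominators are $O(|V|+|E|)$. This includes $M$ if it must be specified: no lane costs more than $k+2k\varepsilon$, so $M=k+2k\varepsilon$ is large enough. The hardness is therefore strong. $\square$

## References

Chekuri, C., Khanna, S., 2004. On multidimensional packing problems. *SIAM Journal on Computing* 33, 837–851.

Doerr, B., 2013. Improved approximation algorithms for the Min-Max Selecting Items problem. *Information Processing Letters* 113, 747–749.

Garey, M.R., Johnson, D.S., 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman, San Francisco.

Karp, R.M., 1972. Reducibility among combinatorial problems. In: Miller, R.E., Thatcher, J.W. (Eds.), *Complexity of Computer Computations*. Plenum Press, New York, pp. 85–103.

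Kasperski, A., Kurpisz, A., Zieliński, P., 2013. Approximating the min–max (regret) selecting items problem. *Information Processing Letters* 113, 23–29.

Lim, A., Qin, H., Xu, Z., 2012. The freight allocation problem with lane cost balancing constraint. *European Journal of Operational Research* 217, 26–35. doi:10.1016/j.ejor.2011.08.028.

Lim, A., Wang, F., Xu, Z., 2006. A transportation problem with minimum quantity commitment. *Transportation Science* 40, 117–129.

Nemhauser, G.L., Trotter, L.E., 1975. Vertex packings: Structural properties and algorithms. *Mathematical Programming* 8, 232–248.
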